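# A Decision Procedure for Finite Sets and Arrays with One-Sided Bounds on Quantified Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifier-free language $\mathcal L_{[\,]}$ of Cristiá and Rossi combines hereditarily finite sets, cardinalities, linear arithmetic and integer intervals with variable limits. We add arrays of natural numbers, sums, and constraints of the form "every interval with a given regular property satisfies a Presburger condition on its cardinalities and sums". The condition may share integer variables with the rest of the formula. We prove that satisfiability is decidable, and TOWER-complete, when the conditions of a formula are all increasing or all decreasing in these cardinalities and sums. Hardness already holds for $\mathcal L_{[\,]}$ with one operator that bounds the gaps of a set. Satisfiability becomes undecidable if the two directions are mixed, if two cardinalities of the quantified interval are compared, or if two adjacent intervals are quantified together.

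**Keywords:** set theory, integer intervals, arrays, cardinality, decision procedure

## 1 Introduction

Proof obligations from set-based specifications mix sets, arithmetic and ranges of integers. Cristiá and Rossi [1] study a language for such obligations, called $\mathcal L_{[\,]}$, and close by asking which fragments involving arrays are decidable.

A formula of $\mathcal L_{[\,]}$ speaks about a fixed number of intervals. Invariants of sets and arrays often speak about all of them: no free block is longer than $k$; no $w$ consecutive slots hold more than three requests; every record in a buffer has total at least $k$. With constant bounds these properties are regular, and Parikh automata [4] combine them with cardinalities. In a specification, however, $k$ and $w$ are variables tied to the sizes of the data. The constraints then become non-linear.

In this paper we give a decision procedure for universal quantification over intervals with such variable bounds. The intervals may be selected by any monadic second-order property. The bounds may be related arbitrarily, within Presburger arithmetic, to cardinalities, sums and limits elsewhere in the formula. There are three restrictions: array entries are natural numbers, each constraint quantifies over one interval, and the conditions of a formula all point in the same direction. The two resulting languages are TOWER-complete (Theorems 5 and 6). Neither of the last two restrictions can be dropped (Theorem 7). We have not found either language treated in the literature.

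*Structure of the paper.* Section 2 explains the difficulty and the main idea. Section 3 defines the languages and Section 4 the solver. Section 5 proves correctness and determines the complexity. Section 6 treats entailment and undecidable extensions. Section 7 discusses related work, and Section 8 concludes. The appendix proves the auxiliary lemmas.

## 2 Motivation

Let $M$ be a set of integers. The constraint $\mathit{mingap}(M,A,k)$ states that at least $k$ elements of $A$ lie strictly between any two consecutive elements of $M$. The constraint $\mathit{maxgap}(M,A,k)$ states that at most $k$ do.

Consider a memory with used cells $U$ and free cells $F$, and let $n,k\ge0$. The following formula says that no free block is longer than $k$:

$$un(U,F,[1,n])\ \land\ U\parallel F\ \land\ \mathit{maxgap}(\{0,n+1\sqcup U\},F,k).$$

Here $un$ is union, $\parallel$ is disjointness, and $\{0,n+1\sqcup U\}$ is $\{0,n+1\}\cup U$. Sets of prescribed sizes exist exactly when $|F|\le k(|U|+1)$. With $\mathit{mingap}$ they exist exactly when $|F|\ge k(|U|+1)$. Each operator thus defines one half of multiplication, and no Presburger formula describes the possible cardinalities.

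The solver of [1] minimizes the sum of the cardinalities while ignoring inclusions in intervals. It then tests those inclusions on the minimum solutions only. We cannot build on this step.

**Remark 1.** Consider

$$size(A,a)\land size(B,b)\land 1\le a\land A\subseteq[1,b].$$

Without the inclusion, the minimum of $a+b$ is $1$. Both $(a,b)=(1,0)$ and $(a,b)=(0,1)$ fail, so Algorithm 1 of [1], as printed, returns *false*. Yet $A=B=\{1\}$ is a solution. The decidability claim of [1] is nevertheless true, and Theorem 5 includes it. □

We minimize in a different way, with the bounds held fixed, and eliminate the bounds one at a time. If some bound is below a computable threshold, we guess its value, and its constraints become regular. Otherwise we look for a solution whose length is linear in the *largest* bound. Such a solution has only boundedly many gaps that matter for that bound, so its constraints become linear.

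For upper bounds a short solution always exists. For lower bounds it need not, since $|F|\ge k(|U|+1)$ can force quadratic length. There we first replace, by finite certificates, the gaps that can be lengthened without disturbing the arithmetic.

## 3 $\mathcal L^{\ge}$ and $\mathcal L^{\le}$: languages with quantified intervals

### 3.1 Syntax

The language $\mathcal L_{[\,]}$ has sorts for sets, integers and ur-elements. Set terms are variables, $\emptyset$, $\{x\sqcup A\}$ and $[k,m]$. Integer terms are linear. Formulas are built with $\land$ and $\lor$ from the constraints $=,\ne,\in,\notin,un,\parallel,size,\le$. Inclusion, intersection, difference and the negations of these constraints are definable [1].

We add *array variables*. An *array term* is an array variable or a set term.

**Definition 1 (Guards).** Let $\bar f$ be a tuple of array terms. A *guard* over $\bar f$ is a monadic second-order sentence built from $<$ and unary predicates $\chi(\bar f(x))$. Each $\chi$ is a Presburger formula with no free variables besides the entries $\bar f(x)$. □

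**Definition 2 (Conditions).** A *condition* is a Presburger formula $\theta(\bar c,\bar t)$. It is *increasing* if $\theta(\bar c,\bar t)$ and $\bar0\le\bar c\le\bar c'$ imply $\theta(\bar c',\bar t)$. It is *decreasing* if its negation is increasing. □

**Definition 3 (Formulas).** A *sum constraint* has the form $\Sigma_{[p,q]}f=v$. A *window constraint* has the form

$$\forall I\subseteq[p,q]:\quad \gamma\ \Rightarrow\ \theta(\Sigma_I\bar f,\bar t),$$

where $\gamma$ is a guard over $\bar f$, $\theta$ is a condition, and $p,q,v,\bar t$ are integer terms. The language $\mathcal L^{\ge}$ extends $\mathcal L_{[\,]}$ with sum constraints and with window constraints whose conditions are increasing. The language $\mathcal L^{\le}$ uses decreasing conditions instead. □

### 3.2 Semantics

Sets range over the hereditarily finite sets built on integers and ur-elements. Function symbols on ur-elements are interpreted freely. We use only the fact that systems of equations and disequations between such terms are decidable.

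An array variable denotes a function $\mathbb Z\to\mathbb N$. A set used as an array denotes the characteristic function of its integer elements. We write $\Sigma_If=\sum_{x\in I}f(x)$, so that $\Sigma_IA=|A\cap I|$.

In a window constraint, $I$ ranges over the non-empty subintervals of $[p,q]$. The quantifiers of $\gamma$ range over the elements and subsets of $I$.

### 3.3 Derived constraints

The condition *false* is both increasing and decreasing. Both languages can therefore forbid any regular pattern, and can impose a fixed Presburger relation on the entries at each index. Reading an array is summing over $[i,i]$. An update is a read together with pointwise equality on two intervals. The length $|I|$ is $\Sigma_I[p,q]$.

**Example 1.** The following properties, within $[p,q]$, are window constraints.

| Property | Guard | Condition |
|---|---|---|
| $S$ contains no interval longer than $k$ | $I\subseteq S$ | $\lvert I\rvert\le k$ |
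| Any $w$ consecutive slots hold at most three elements of $A$ | $I$ has at least four elements of $A$ | $\lvert I\rvert\ge w+1$ |
| Every entry of $f$ is at least $k$ | $I$ is a singleton | $\Sigma_If\ge k$ |
| Every zero-free stretch of $f$ has total at most $k$ | $\forall x\ f(x)\ne0$ | $\Sigma_If\le k$ |

To define $\mathit{mingap}(M,A,k)$, take fresh $p,q$ with $M\subseteq[p,q]$. Use the guard "$M\cap I$ consists of the two distinct ends of $I$" and the condition $\Sigma_I(A\setminus M)\ge k$. Reversing the inequality defines $\mathit{maxgap}$. □

## 4 $\mathcal{SAT}_\forall$: a solving procedure

An *elementary* function is one bounded by a fixed number of iterated exponentials. Put $\mathrm{tower}(0)=1$ and $\mathrm{tower}(h+1)=2^{\mathrm{tower}(h)}$. The class TOWER consists of the problems decidable in time $\mathrm{tower}(e(n))$ for some elementary $e$. Hardness refers to elementary many-one reductions [5].

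We use the following classical facts. In elementary time, Presburger formulas can be decided, made quantifier-free, and converted to semilinear sets, and the transition counts of the runs of a finite automaton can be described by such a formula [6]. A monadic second-order sentence on words can be converted to a deterministic automaton at the cost of linearly many exponentials [7].

### 4.1 The solver

**Definition 4 (Parametric automata).** A *parametric automaton* consists of:

- a finite directed multigraph with initial and final states;
- parameters $\bar k=(k_1,\dots,k_r)$, ranging over $\mathbb N$;
- a finite set $J$ of counters, each counter $j$ being attached to one parameter, written $\kappa_j$;
- for each transition and counter, one action among *skip*, *increment* and *test*;
- a Presburger *acceptance formula* on $\bar k$ and the numbers of times the transitions are used.

A *run* is a path from an initial to a final state. Its $j$-tests cut it into possibly empty *$j$-blocks*. A block is *closed* if a test follows it. Its *weight* is its number of $j$-increments.

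A *solution* is a run together with values $\bar k$ that satisfy the acceptance formula and one further requirement. In *lower mode*, every closed $j$-block must have weight at least $\kappa_j$. In *upper mode*, every $j$-block must have weight at most $\kappa_j$. □

Operationally, a test compares the counter with its bound and resets it to zero. We use lower mode for $\mathcal L^\ge$ and upper mode for $\mathcal L^\le$.

**Algorithm 1.** The solver $\mathcal{SAT}_\forall$ on input $\Phi$.

```
L ← union of to_automata(Γ) over all Γ in flatten(Φ)
while some M in L has a parameter
    replace M by the automata in eliminate(M)
return whether some M in L has a solution
```

### 4.2 From formulas to automata

An *array system* is a conjunction of a Presburger formula, sum constraints and window constraints, in which all array terms are array variables. Its interval limits are variables, constrained to lie between two distinguished variables $l\le u$.

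**Lemma 1 (`flatten`).** *A formula $\Phi$ of either language can be converted, in elementary time, to an equisatisfiable disjunction of array systems. Their conditions are those of $\Phi$ and false.*

**Lemma 2 (`to_automata`).** *Let $\Gamma$ be an array system whose conditions are all increasing (all decreasing). One can compute a list of parametric automata such that $\Gamma$ is satisfiable iff one of them has a solution in lower (upper) mode. For an elementary $e$, the computation takes time $\mathrm{tower}(e(|\Gamma|))$ and each automaton has at most $e(|\Gamma|)$ parameters.*

Both lemmas are proved in the appendix. The rest of this section defines `eliminate` on an automaton $\mathcal M$ with $r\ge1$ parameters. Adding an idle counter if necessary, we assume $J\ne\emptyset$.

### 4.3 Additive form

An automaton is *additive* if each transition $t$ has an *effect* $\mu(t)\in\mathbb Z^d$ and the acceptance formula says that the total effect $\mu(\rho)$ of the run is $(\bar k,\bar0)$.

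We first make $\mathcal M$ additive. Write its acceptance formula as a union of linear sets of pairs $(\bar k,\bar n)$, where $\bar n$ lists the transition counts. Give $t$ the effect $(\bar0,e_t)$, with $e_t$ the unit vector of $t$. For each linear set create a state, and make these the only final states. Such a state is entered from each old final state by a transition for the base vector, and has a loop for each period. The transition for a vector $(\bar k',\bar n')$ has effect $(\bar k',-\bar n')$ and skips all counters.

For a graph with $n$ states whose effects lie in $\mathbb Z^d$ and have maximum norm at most $\Delta\ge1$, put

$$H=(2dn\Delta+1)^d,\qquad C=2nH\Delta. \tag{1}$$

### 4.4 Marked runs

This subsection concerns lower mode. A block will either meet its bound by its actual weight or contain a *fill*, which is a promise to lengthen it later.

**Definition 5 (Marked graph).** A *marked state* is a pair $(q,\phi)$. Here $q$ is a state of $\mathcal M$, and $\phi$ gives each counter a phase: $\mathsf e$ (exact), $\mathsf w$ (waiting) or $\mathsf f$ (filled). There are two kinds of transitions.

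- A transition $q\to q'$ of $\mathcal M$ has copies $(q,\phi)\to(q',\phi')$ with the same effect and actions. Untested counters keep their phases. A tested counter goes from $\mathsf e$ or $\mathsf f$ to $\mathsf e$ or $\mathsf w$. A test made from phase $\mathsf e$ is *exact*.
- A *fill of $j$* changes the phase of $j$ from $\mathsf w$ to $\mathsf f$ and nothing else. It has effect zero and skips all counters.

A *marked run* starts over an initial state, with no phase equal to $\mathsf f$, and ends over a final state. A $j$-block is *exact* if $j$ has phase $\mathsf e$ in it. A *free cycle* is a simple cycle of the marked graph with no exact test. □

Phase $\mathsf e$ can be left only by an exact test. On a free cycle, therefore, each counter has phase $\mathsf e$ everywhere or nowhere. For the same reason, the weight of a closed exact $j$-block is the number of $j$-increments made in phase $\mathsf e$ since the previous exact $j$-test, or since the start.

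Write $(q,\phi)\sqsubseteq(q,\phi')$ if $\phi'$ agrees with $\phi$ wherever $\phi$ is not $\mathsf e$. This is a partial order. For a marked run $\rho$, let $V(\rho)$ be the set of marked states that are $\sqsubseteq$ some state visited by $\rho$.

**Definition 6 (Licences).** Let $\Lambda$ be a set of pairs $(j,s)$ of a counter and a marked state. A fill of $j$ leaving $s'$ is *licensed by* $\Lambda$ if $(j,s)\in\Lambda$ for some $s\sqsubseteq s'$. For a set $V$ of marked states, $\Lambda(V)$ is the least $\Lambda$ closed under the following rule.

> Let $\sigma_1,\dots,\sigma_m$ be free cycles, not necessarily distinct, with all states in $V$, all fills licensed by $\Lambda$, and total effect zero. If $\sigma_1$ passes through $s$ and increments $j$ in phase $\mathsf e$, then $(j,s)\in\Lambda$.

A *marked solution* with parameters $\bar k$ is a marked run $\rho$ of effect $(\bar k,\bar0)$ in which every closed exact $j$-block has weight at least $\kappa_j$ and every fill is licensed by $\Lambda(V(\rho))$. □

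The set $\Lambda(V)$ grows with $V$ and does not depend on $\bar k$. It is computable in elementary time, because each application of the rule is an integer linear program on the multiplicities of the free cycles.

### 4.5 Parameter elimination

We define a threshold $\beta$. In upper mode, take the constants (1) of $\mathcal M$ and put

$$b=4Cn^2,\qquad \ell=8C|J|b,\qquad \beta=H(b+2\ell).$$

In lower mode, take $n$ and the constants (1) of the marked graph and put $\beta=6Cn^2|J|$. In both modes $\beta\ge6Cn^2$.

For each $i\le r$, let $J_i$ be the set of counters attached to $k_i$. The procedure `eliminate` returns the following automata, for all $i$.

**(E1) Both modes, for each $v\le\beta$.** Require $k_i=v$. Simulate the counters of $J_i$ in the finite control, with their values capped at $v+1$.

**(E2) Upper mode.** For each $j\in J_i$, the control selects at most $2\beta$ of the $j$-tests and remembers how many it has selected. Require at most $k_i$ increments of $j$ in each of the segments into which these tests cut the run.

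**(E3) Lower mode, for each set $V$ of marked states.** Use the marked graph, keeping only the fills licensed by $\Lambda(V)$. The control records the visited states and checks $V\subseteq V(\rho)$. A counter outside $J_i$ keeps only its exact tests and its increments in phase $\mathsf e$. For $j\in J_i$, the control counts the exact $j$-tests and allows at most $\beta$. Require every closed exact $j$-block to have weight at least $k_i$.

The new requirements are Presburger conditions on the transition counts of the enlarged graph. We add them to the acceptance formula, delete the counters of $J_i$, and quantify $k_i\in\mathbb N$ existentially. Every output has $r-1$ parameters, and the list is computed in elementary time.

## 5 $\mathcal{SAT}_\forall$ is a decision procedure for $\mathcal L^\ge$ and $\mathcal L^\le$

We need two facts about paths in a graph with $n$ states. They are proved in the appendix.

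**Lemma 3.** *The transitions of a path can be partitioned into simple cycles and a* skeleton *of at most $n^2$ transitions, with the following property. After any of the cycles are discarded, the remaining transitions can be arranged into a path with the original endpoints and the original set of visited states.*

**Lemma 4.** *Let $K\ge1$. Consider a path of length $N\ge6Cn^2K$ whose effect has norm at most $K$. Suppose that all but at most $N/(2C)+n^2$ of its transitions are partitioned into simple cycles. Then some non-empty family of at most $H$ of these cycles has total effect zero.*

In Theorems 1–4, $\mathcal M$ is additive and $K=\max_ik_i$.

**Theorem 1 (Short solutions).** *In upper mode, suppose that $\mathcal M$ has a solution with all $k_i>\beta$. Then it has one with the same parameters and length at most $\beta K$.*

*Proof.* Let $\rho$ be a shortest solution with these parameters, and suppose that its length $N$ exceeds $\beta K$. Call a block *heavy* if its weight exceeds $\ell$. Over all counters there are at most $|J|N/\ell$ heavy blocks.

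Cut $\rho$ into pieces of length $b$, the last one possibly shorter. A piece is *bad* if, for some $j$, it contains a $j$-test that delimits a heavy $j$-block. The bad pieces have total length at most $2|J|Nb/\ell=N/(4C)$.

Apply Lemma 3 to each remaining piece. The skeletons have total length at most $n^2(N/b+1)=N/(4C)+n^2$. Lemma 4 now gives at most $H$ cycles of total effect zero. Discard them and rearrange the affected pieces. The result is a shorter run $\rho'$ with the same effect. At most $H$ pieces were modified, and none of them is bad.

It remains to check each counter $j$. Call a modified piece *active* if it contained a $j$-test in $\rho$. The other modified pieces contain no $j$-test in either run and have gained no increments. Remove the active pieces and cut what is left at the $j$-tests. The resulting *parts* correspond to one another in $\rho$ and $\rho'$, and none has gained weight.

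At most $2H$ parts are adjacent to an active piece. In $\rho$, such a part lies in a $j$-block delimited by a test of that piece. The piece is not bad, so the part has weight at most $\ell$.

A $j$-block of $\rho'$ is now of one of two kinds. It may be a part adjacent to no active piece, and then it weighs no more than the corresponding block of $\rho$. Otherwise it lies within the active pieces and their adjacent parts, and it weighs at most $Hb+2H\ell=\beta<\kappa_j$. Hence $\rho'$ is a solution, a contradiction. □

The next theorem shows that the promises made by licensed fills can be kept.

**Theorem 2 (Soundness of fills).** *If $\mathcal M$ has a marked solution, then it has a solution in lower mode with the same parameters.*

*Proof.* Let $\rho$ be a marked solution with parameters $\bar k$, and let $V=V(\rho)$. A valuation of the counters *fits* a marked state if every counter $j$ in phase $\mathsf f$ has value at least $\kappa_j$. A *loop for* $s=(q,\phi)$ is a closed path of $\mathcal M$ at $q$ such that:

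- it tests no counter whose phase in $s$ is $\mathsf e$;
- from every valuation that fits $s$, it passes all its tests and ends in a valuation that fits $s$.

Loops for $s$ can be concatenated. If $s\sqsubseteq s'$, a loop for $s$ is also a loop for $s'$: the counters on which the two states differ are never tested, so their values can only grow. Let $G$ be the additive monoid generated by the effects of loops for states in $V$.

A *witness* for $(j,s)\in\Lambda(V)$ is a loop $g$ for $s$ that increments $j$ at least $\kappa_j$ times and satisfies $-\mu(g)\in G$. It does not test $j$, since $j$ has phase $\mathsf e$ in $s$.

Suppose that the fills of a marked path are licensed by pairs that have witnesses. *Expand* the path by replacing each fill with such a witness and forgetting the phases. Along the expansion, a fitting valuation remains fitting at each marked state. Indeed, a witness preserves the bounds already met and raises the filled counter to at least $\kappa_j$, while an ordinary transition lowers only counters that end in phase $\mathsf e$ or $\mathsf w$. Thus all tests succeed, except possibly the exact tests of the path. Moreover, no inserted witness tests a counter that is in phase $\mathsf e$ at that point. In particular, expanding a free cycle from one of its states gives a loop for that state.

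We show, by induction on the construction of $\Lambda(V)$, that every pair in it has a witness. Let $(j,s)$ be added by $\sigma_1,\dots,\sigma_m$. Expand these cycles to loops $\hat\sigma_1,\dots,\hat\sigma_m$, starting the first at $s$. Let $g$ range over all inserted witnesses, with multiplicity. The cycles have total effect zero, so

$$-\mu(\hat\sigma_1)=\sum_{a=2}^m\mu(\hat\sigma_a)+\sum_g\bigl(-\mu(g)\bigr)\ \in\ G.$$

Repeating $\hat\sigma_1$ exactly $\kappa_j$ times gives a witness for $(j,s)$.

Finally, expand $\rho$. Its effect changes by a vector whose negative is in $G$. Every state of $V$ is $\sqsubseteq$ a visited state, so we can cancel the change by inserting loops at visited states. The zero valuation fits the first state, and these insertions preserve fitting. No inserted path tests $j$ inside an exact $j$-block. These blocks have therefore only gained weight, and the exact tests succeed too. □

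**Theorem 3 (Short marked solutions).** *Suppose that $\mathcal M$ has a marked solution with all $k_i>\beta$. Then it has one with the same parameters and length at most $\beta K$.*

*Proof.* Among the marked solutions with these parameters, choose $\rho$ with the fewest exact blocks and, subject to this, with the least length $N$. Suppose that $N>\beta K$.

Each exact test closes a block of weight greater than $\beta$. So the number $X$ of transitions carrying an exact test is at most $|J|N/\beta=N/(6Cn^2)$. Apply Lemma 3 to the $X+1$ pieces into which these transitions cut $\rho$. All resulting cycles are free. The number of transitions outside them is at most

$$X+(X+1)n^2\le N/(3C)+n^2.$$

Lemma 4 gives cycles $\sigma_1,\dots,\sigma_m$ of total effect zero. Their states are visited by $\rho$, and their fills are licensed by $\Lambda(V(\rho))$.

*Case 1: one of the cycles increments a counter $j$ in phase $\mathsf e$.* Let $s$ be a state of that cycle. Then $(j,s)\in\Lambda(V(\rho))$. Choose a visit of $\rho$ to $s$. It lies in an exact $j$-block. In this block, give $j$ phase $\mathsf w$ up to the visit, insert a fill of $j$, and give $j$ phase $\mathsf f$ afterwards.

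The result is a marked run with the same effect. Every old state has been replaced by one at least as large in the order $\sqsubseteq$. Hence $V(\rho)$ and $\Lambda(V(\rho))$ can only grow, and the old fills remain licensed. The new fill is licensed by $(j,s)$. We have a marked solution with fewer exact blocks, a contradiction.

*Case 2: no cycle increments a counter in phase $\mathsf e$.* Discard the cycles. The effect, the endpoints and the set of visited states are unchanged, so the remaining fills are licensed. The exact tests are unchanged, as are the numbers of increments made in phase $\mathsf e$ between them. The number of exact blocks and their weights are therefore the same. We have a shorter marked solution, again a contradiction. □

**Theorem 4 (Equisatisfiability).** *In either mode, $\mathcal M$ has a solution iff some automaton returned by `eliminate` has one.*

*Proof.* A solution of (E1) is a solution of $\mathcal M$ with $k_i=v$. A solution of (E2) gives one of $\mathcal M$, since each block lies in a segment. A solution of (E3) gives a marked solution, since $\Lambda(V)\subseteq\Lambda(V(\rho))$, and Theorem 2 applies.

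Conversely, take a solution of $\mathcal M$. If some $k_i\le\beta$, then (E1) has a solution. Otherwise choose $i$ with $k_i=K$.

In upper mode, Theorem 1 lets us assume length at most $\beta K$. For $j\in J_i$, merge neighbouring $j$-blocks as long as the merged weight stays at most $K$. When this stops, any two neighbouring segments together weigh more than $K$. There are thus at most $2\beta+1$ segments, and (E2) has a solution.

In lower mode, marking every block as exact gives a marked solution. By Theorem 3 there is one, $\rho$, of length at most $\beta K$. Each counter of $J_i$ has at most $\beta$ closed exact blocks in $\rho$. Hence (E3) with $V=V(\rho)$ has a solution. □

**Theorem 5 (Decidability).** *$\mathcal{SAT}_\forall$ decides satisfiability for $\mathcal L^\ge$ and for $\mathcal L^\le$. Both problems are in TOWER.*

*Proof.* By Lemmas 1 and 2 and Theorem 4, every step preserves satisfiability. An automaton with $r$ parameters undergoes $r$ nested eliminations. It then has no counters, so the existence of a solution is a Presburger question about transition counts.

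Each elimination costs a fixed number of exponentials. The total cost is therefore $O(r+1)$ exponentials in the size of the initial automaton. By Lemmas 1 and 2, $r$ is elementary in $|\Phi|$ and that size is a tower of elementary height. □

### 5.1 Complexity

Monadic second-order guards are non-elementary on their own. We show that the full complexity is already present without them, and without array variables.

**Lemma 5.** *Let the acceptance formula of $\mathcal M$ be an existentially quantified system of linear equations. In polynomial time one can write a formula of $\mathcal L_{[\,]}$ with $\mathit{mingap}$ that is satisfiable iff $\mathcal M$ has a solution in lower mode. The same holds for $\mathit{maxgap}$ and upper mode.*

*Proof.* We may assume that all runs have length $N\ge2$. Partition $W=[1,N]$ into sets $X_t$, where $X_t$ holds the positions of transition $t$. Membership constraints on $1$ and $N$ select the first and last transitions. Acceptance is stated on the cardinalities $|X_t|$.

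Partition $W$ also into $W_0,W_1,W_2$, with $1\in W_1$ and $2\in W_2$. For each $a$, impose $\mathit{mingap}(W_a,W,2)$ or $\mathit{maxgap}(W_a\cup\{0,N+1\},W,2)$, according to the mode. Either choice puts any three consecutive positions in different classes. So $W_a$ is the residue class of $a$ modulo $3$.

That $Y\subseteq W$ contains no two adjacent integers is expressed by $\mathit{mingap}(Y,W,1)$, and also by $\mathit{maxgap}([0,N+1]\setminus Y,W,1)$. Impose this on

$$Y=(X_t\cap W_a)\cup(X_{t'}\cap W_{(a+1)\bmod3})$$

for all $a$ and all $t,t'$ such that $t'$ cannot follow $t$. The sets $X_t$ now describe a run.

Let $M_j$ and $A_j$ be the positions of the tests and increments of $j$. Lower mode is $\mathit{mingap}(M_j\cup\{0\},A_j,\kappa_j)$. Upper mode is $\mathit{maxgap}(M_j\cup\{0,N+1\},A_j,\kappa_j)$. □

**Theorem 6 (Hardness).** *Satisfiability is TOWER-hard for $\mathcal L_{[\,]}$ extended only with $\mathit{mingap}$, and for $\mathcal L_{[\,]}$ extended only with $\mathit{maxgap}$. Hence it is TOWER-complete for these languages and for $\mathcal L^\ge$ and $\mathcal L^\le$.*

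*Proof.* The key identity of [1] turns an inclusion into an equality by counting. We do the same with blocks:

$(*)$ If a counter has exactly $c$ closed blocks, of total weight $c\kappa_j$, then in either mode each of them has weight exactly $\kappa_j$.

A *track* is an automaton that generates words

$$\mathtt a^{x_0}\,\mathtt b^{y_0}\,\mathtt a^{x_1}\,\mathtt b^{y_1}\cdots\mathtt b^{y_{c-1}}\,\mathtt a^{x_c},\qquad c\ge1,$$

with separators between the factors. It has two counters attached to one parameter $k$. For $0\le i<c$, the first counts $x_i+y_i$ and is tested after $\mathtt b^{y_i}$. The second counts $y_i+\eta_i(x_{i+1})$ and is tested after $\mathtt a^{x_{i+1}}$. The control chooses $\eta_i(x)$ among $2x$, $x$, $x+1$ and $x-1$, the last only for $x\ge1$. Nothing is counted after a counter's last test.

If all closed blocks weigh $k$, then $x_i=\eta_i(x_{i+1})$ for all $i$. Conversely, every sequence that satisfies these equations and is bounded by $k$ arises in this way, with $y_i=k-x_i$.

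Let $D(c,k,P;u,v)$ be a track that always uses $\eta_i(x)=2x$, with the following linear equations: each counter has $c$ tests and $P$ increments, $x_0=u$, and $x_c=v$. The first and last factors use their own transitions, so that their lengths are transition counts. If $P=ck$, then by $(*)$ this track has a solution iff $u=2^cv\le k$.

Given $h$, impose $c_0=1$ and $P_0=k_0$. Concatenate, for $0\le i<h$, the tracks

$$D(c_i,k_i,P_i;\ c_{i+1},1)\qquad\text{and}\qquad D(c_i,k_i,P_i;\ P_{i+1},k_{i+1}).$$

By induction, every solution has $c_i=\mathrm{tower}(i)$ and $P_i=c_ik_i$ for all $i\le h$. Every $k_h\ge1$ occurs in a solution: choose $k_i=c_{i+1}k_{i+1}$, going downwards.

Now take a two-register Minsky machine [8] that idles after halting. Append two tracks, one per register, interleaved step by step. Attach their counters to $k_h$, and give each counter $c_h$ tests and $P_h$ increments. The value $x_i$ represents the register at time $i$. The control follows the program and chooses $\eta_i$ to undo the update of step $i$. It also checks the zero tests, the zero initial values and the final halting state.

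By $(*)$, a solution describes a halting computation of $\mathrm{tower}(h)$ steps. Conversely, such a computation gives a solution with $k_h=c_h$.

Halting within $\mathrm{tower}(h)$ steps, with $h$ in unary, is TOWER-hard, since Minsky machines simulate Turing machines with elementary overhead. Lemma 5 and Theorem 5 finish the proof. □

## 6 Expressiveness and its limits

The restriction to one direction concerns only the hypotheses of a proof obligation.

**Corollary 1.** *Let $\Phi$ belong to $\mathcal L^\ge$ or to $\mathcal L^\le$. Let $\Psi$ be built with $\land,\lor$ from the primitive constraints of $\mathcal L_{[\,]}$, sum constraints, and window constraints with arbitrary conditions. Then the validity of $\Phi\Rightarrow\Psi$ is decidable.*

*Proof.* It suffices to express $\lnot\Psi$ in both languages, and only window constraints need attention. Such a constraint fails iff there are $p\le x\le y\le q$ such that $[x,y]$ satisfies $\gamma$ and its sums violate $\theta$. After quantifier elimination, the violation is expressed by sum constraints and linear constraints with fresh variables. To assert $\gamma$, forbid the intervals that start in $\{x\}$, end in $\{y\}$ and satisfy $\lnot\gamma$. □

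**Theorem 7 (Undecidable extensions).** *Satisfiability is undecidable for each of the following languages.*

1. *$\mathcal L_{[\,]}$ with both $\mathit{mingap}$ and $\mathit{maxgap}$, even if their only non-constant bound is a single variable.*
2. *$\mathcal L_{[\,]}$ with window constraints whose conditions are false and $c_1\ge c_2$.*
3. *$\mathcal L^\ge$ extended with quantification over two adjacent guarded intervals $I,I'$ and the condition $\Sigma_IA+\Sigma_{I'}B\ge k$. The same holds for $\mathcal L^\le$ and $\le k$.*

*Proof.* We reduce from the halting problem for Minsky machines.

For (1), keep only the last two tracks in the proof of Theorem 6, and drop the equations on their counts. In Lemma 5, impose both gap constraints on each counter. All closed blocks then weigh exactly $k$. A solution exists iff the machine halts.

For (2), describe a halting sequence of instructions on $[1,N]$ by sets, forbidding illegal neighbours with the condition *false*. For each register let $A$, $B$ and $Z$ be the positions of its increments, decrements and successful zero tests. The sequence is a computation iff, for each register,

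$$|A\cap[1,x]|\ge|B\cap[1,x]|$$

holds for all $x\in[1,N]$ and the reverse inequality holds for $x\in Z$. Guards can select these prefixes.

For (3), put $I=[1,x]$ and $I'=[x+1,N+1]$. The displayed inequality is equivalent to $\Sigma_IA+\Sigma_{I'}B\ge|B|$, and also to $\Sigma_IB+\Sigma_{I'}A\le|A|$. For the reverse inequality, exchange $A$ and $B$. □

## 7 Related Work

Our starting point is [1]. For sets of numbers without nesting, Kuncak, Piskac and Suter [3] had placed cardinality constraints with infimum and supremum in NP. Klaedtke and Rueß [4] combine regular properties with cardinalities through Parikh automata, which are our automata without parameters. The cardinality vectors in these settings are semilinear, so none of them defines either gap operator.

The array property fragment of Bradley, Manna and Sipma [9] and the later array language of Cristiá and Rossi [2] express sortedness, for which we have no construct. They admit neither offsets between quantified indices nor counting between them. Array folds logic [10] has counting, and its extension by universal quantifiers is undecidable. Raya [11] treats quantifier-free array constraints with sums and ordered indices.

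Our counters are modelled on the B- and S-automata of Bojańczyk and Colcombet [12]. Replacing an iterable cycle by the statement "this counter is large" is the idea of stabilisation [13]. Those theories concern boundedness. Our licences must also preserve exact linear equations, so a cycle may be repeated only together with cycles that cancel it.

The separation of lower and upper parameters comes from parametric temporal logic [14] and L/U timed automata [15]. Bozzelli and La Torre [16] allow linear constraints among parameters of the same kind and obtain PSPACE-completeness. Their constraints do not involve counts taken along the run, which are what Theorem 6 exploits.

Givan, McAllester, Witty and Kozen [17] decide linear arithmetic with atoms $x\le yz$ by repeatedly guessing a bounded variable, and (E1) follows that idea. Cantone [18] recently proved their problem NEXPTIME-complete, using sums that force inequalities to be tight. Our chain of triples $(c,k,ck)$ adapts the amplifiers of Czerwiński, Lasota, Lazić, Leroux and Mazowiecki [19].

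Upper mode can also be simulated by a Petri net: increments consume from a stock of $k$ tokens, and tests allow the tokens to return. This gives decidability with an Ackermannian bound [20], whereas Theorem 1 gives the exact complexity. We know of no such simulation for lower mode.

## 8 Conclusions and Future Work

Finite sets with cardinalities and intervals remain decidable when we add arrays of natural numbers, sums, and one-sided conditions on a universally quantified interval. The problem is TOWER-complete in either direction, and the three extensions of Theorem 7 are undecidable.

We have not implemented the procedure. The number of exponentials spent on elimination depends only on the number of parameters, so formulas with one or two variable bounds are the natural first target. It also remains open which non-monotone conditions preserve decidability.

## A Proofs

### A.1 Proof of Lemma 1

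We remove nesting by the usual method of multi-level syllogistic [21]. Take a disjunct of the disjunctive normal form of $\Phi$. Name every subterm by a variable, and write $\{y\sqcup Z\}$ as the union of $\{y\}$ and $Z$. Equations between different sorts are false.

Let $E$ be the set of variables of set or ur-element sort. Guess which of them are equal and identify those, so that the remaining ones must have distinct values. Check the resulting equations and disequations on ur-elements separately. Guess a linear order $\prec$ on the set variables that is to extend membership. Give each $y\in E$ its own integer code $\#y$.

Replace each set variable $X$ by two finite sets of integers. The set $X^0$ stands for the integer elements of $X$. The set $X^1$ stands for the codes of its other elements, under an injective coding that extends $\#$. Then:

- $size$ uses $|X^0|+|X^1|$;
- $y\in X$ becomes $y\in X^0$ or $\#y\in X^1$, according to the sort of $y$, and likewise for $\notin$ and singletons;
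- union, disjointness and emptiness are translated componentwise;
- $X=[k,m]$ becomes $X^0=[k,m]\land X^1=\emptyset$;
- sums and guards use $X^0$.

Add $(X^0,X^1)\ne(Y^0,Y^1)$ for distinct set variables $X,Y$. For all set variables $X,Y$, add $\#Y\notin X^1$ unless $Y\prec X$.

A solution of the disjunct gives a solution of the translation for suitable guesses. Conversely, take a solution of the translation and decode the sets in the order $\prec$. Decode $\#y$ as the value of $y$. Decode the other codes that occur as distinct singletons $\{z\}$, with integers $z$ outside every $X^0$. No such singleton is the value of a variable. Decoding is injective by induction along $\prec$: the values of $X$ and of $Y\prec X$ use only codes on which it is already injective, and their pairs of components differ. All constraints are therefore preserved.

Finally, introduce $l\le u$ enclosing all the integer sets, elements and limits involved. Replace each set by an array with entries at most $1$ on $[l,u]$. This bound, union, disjointness and emptiness are pointwise relations, imposed with the condition *false*. Cardinality and membership are sums. A disequality is witnessed by a position. A singleton is an interval, and $X=[k,m]$ becomes

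$$\Sigma_{[k,m]}X=\Sigma_{[l,u]}X=\max(0,m-k+1),$$

which is the identity of [1]. □

### A.2 Proof of Lemma 2

**Normal form.** A *threshold* is an inequality $\bar a\cdot\bar c\ge\tau(\bar t)$, where $\bar a$ has natural entries and $\tau$ is affine. We first show that, for $\bar c\ge\bar0$, an increasing condition is a positive Boolean combination of congruences and thresholds.

Make $\theta$ quantifier-free and rewrite it as

$$\exists\bar z\,(\bar0\le\bar z\le\bar c\land\theta(\bar z,\bar t)).$$

Put the matrix in disjunctive form, with inequalities written as "$\dots\ge0$". All coefficients of $\bar c$ in these inequalities are non-negative. We eliminate the variables of $\bar z$ one at a time and keep this property.

In one conjunction, multiply the inequalities by positive integers and rescale $z$, so that it has coefficient $0$ or $\pm1$. This adds a congruence. Split into cases according to the residues of all variables modulo a common modulus. Each case asks for an integer $z$ in a fixed residue class, above some terms $L$ and below some terms $U$.

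The least member of that class that is at least $L$ is $L+\delta_L$, where the case determines the constant $\delta_L$. So $z$ exists iff $U-L-\delta_L\ge0$ for all pairs $L,U$. Up to a constant, this is the sum of two old inequalities, and the signs are preserved.

In each conjunction, a step at most squares the number of inequalities. It multiplies the bit length of the constants and the modulus by a factor linear in that number. The number of cases and the whole computation are therefore elementary. By negation, decreasing conditions have the same normal form with thresholds $\bar a\cdot\bar c\le\tau(\bar t)$.

Now split $\Gamma$ into cases according to the residues of $\bar t$ and the signs of the terms $\tau(\bar t)$. A threshold with a negative bound has a constant truth value. Give every other threshold its own parameter, required to equal its bound. The number of parameters is elementary. We build one automaton for each case.

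**Generating the arrays.** The *type* of a vector of entries consists of its residues and of the truth values of all predicates $\chi$ in the guards. The vectors of each type form a semilinear set.

The automaton processes the cells $x=l,\dots,u$. At each cell it guesses a type and which limit variables equal $x$. It remembers the limits already passed and places each exactly once. It then *emits* a vector of that type, as the base of one linear component followed by any number of its periods.

The positions of the limits relative to $l$, and the values of the sum constraints, are linear in the transition counts. The acceptance formula states these equalities, the equations for the parameters, the chosen case and the Presburger part of $\Gamma$. The integer variables of $\Gamma$ are quantified existentially.

**Checking the windows.** For each window constraint, take a deterministic automaton $\mathcal D$ on types that recognizes the guard and tracks the residues of the sums. At every cell of $[p,q]$, start a copy of $\mathcal D$, called a *thread*. After each cell of $[p,q]$, every accepting thread *claims* a set of thresholds that, with its residues, makes the condition true.

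After the claims, we apply the standard merging of threads that are in the same state. We keep the youngest in lower mode and the oldest in upper mode. This loses nothing. By induction on the merges, every window that satisfies the guard has an accepting live thread with the same right end. The window of this thread is contained in it (lower mode) or contains it (upper mode), so monotonicity transfers the condition. The control needs only $|\mathcal D|+1$ slots, ordered by age.

Give each slot one counter per threshold. When a thread starts, guess which thresholds it will ever claim. For each of them, increment the counter $\bar a\cdot\bar w$ times whenever a vector $\bar w$ is emitted, until the *decisive* claim. This is the first claim in lower mode, and the claim guessed to be last in upper mode. Test the counter there, and leave it untouched until the slot is reused. The control rejects wrong guesses when the thread ends.

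Each closed block now has weight $\bar a\cdot\Sigma_I\bar f$ for the window $I$ of a decisive claim. Open blocks have weight zero. Since $\bar a\ge\bar0$, a decisive claim implies the thread's other claims of that threshold. The automaton thus has a solution iff the chosen case of $\Gamma$ does. Only the construction of $\mathcal D$ is non-elementary, and it costs linearly many exponentials. □

### A.3 Proof of Lemma 3

Cut the path at the first visit to each state. This gives at most $n$ pieces. Erase simple cycles from each piece until no state repeats in it. What remains has at most $n^2$ transitions, has the same endpoints, and visits the same states. Any erased cycle can be reinserted at a visit to one of its states. □

### A.4 Proof of Lemma 4

We use the Steinitz lemma [22], in the manner of [23]. It states that vectors in $\mathbb R^d$ of norm at most $D$ and sum zero can be ordered so that every partial sum has norm at most $dD$. This holds for every norm.

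Let $R\le N/(2C)+n^2$ be the number of transitions outside the cycles. There are $m\ge(N-R)/n$ cycles. Their effects have norm at most $n\Delta$, and their sum has norm $z\le K+R\Delta$. By (1),

$$R+nH(z+1)\ \le\ C(K+1+R)\ \le\ 3Cn^2K+N/2\ \le\ N.$$

Hence $m\ge H(z+1)$.

Add $z$ integer vectors of norm $1$ to make the sum zero, and order all the vectors by the Steinitz lemma. The partial sums take at most $H$ values. The added vectors cut the order into at most $z+1$ stretches, so some $H$ cycles are consecutive. Two of the $H+1$ partial sums around them coincide. The cycles between these two have total effect zero. □
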